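# List Privacy Under Function Recoverability with Quantum Query Responses

Claude

*Autonomous unpublished manuscript*

**Abstract.** A user with $n$ i.i.d. records issues one query response. From it, a querier must be able to recover a given function of whichever single record it later picks, with probability at least $\rho$. The user wishes to prevent the querier, who has no side information, from placing the database in a list of size $2^{nR}$. For a function whose value is uniform on $k$ symbols and $1/k<\rho<1$, we determine the supremum of rates $R$ at which a quantum response achieves this with probability tending to one. It equals the classical supremum at the weaker recoverability level $\rho^2+(1-\rho)^2/(k-1)$. A corresponding formula holds for nonuniform function values when recoverability is specified by a randomized response channel. In particular, the least accessible information of a quantum random access code for $n$ uniform bits, with no limit on the number of qubits, is $n\,[1-h(2\rho(1-\rho))]+o(n)$, where $h$ is binary entropy. This matches a lower bound of Lin and de Wolf.

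## I. Introduction

A user holds a database of independent records with a known common probability mass function (pmf). A querier needs a function of one record, and decides which record only after the user has responded. The response must serve every possible choice with a stipulated accuracy. At the same time, it should keep the querier from narrowing the database down to a list of given size.

For instance, a registry may hand an auditor a single file from which any one member's status can be checked, without being told whose. A classical file can be read repeatedly, so the auditor can check every member at the promised accuracy. A quantum file is disturbed by reading. We ask how much privacy this buys.

Our contributions build on the list privacy of Nageswaran and Narayan [1], which extends their data privacy [2]. They consider a classical response for one function known to the user, bound the maximum list privacy, and attain the bound for binary-valued functions. We determine the *list privacy exponent* of an i.i.d. database, for classical and quantum responses, against a querier without side information. We do so in two settings:

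- their $\rho$-recoverability, when the function value is uniformly distributed;
- recoverability through a prescribed "keep or resample" channel, for every pmf and function.

In both, a record can be read with correlation $\beta$, while the database has the privacy exponent of a classical response with correlation $\beta^2$. The main new element is the achievability scheme, a quantum form of add-noise response on a finite abelian group.

For uniform bits, our responses are the quantum random access codes of [3]. Nayak [4] showed that their Holevo information is at least $n[1-h(\rho)]$, as for classical codes. The closest work to ours is that of Lin and de Wolf [5], who ask how well such a code can hide the whole string. Using properties of the pretty good measurement from [6], [7], [8], they recover the string to within expected Hamming distance $2\rho(1-\rho)n$. Tan and Jafar [9] use this to find the optimal success probability for codes with $n-1$ or $n-2$ qubits. Our converse adapts the argument of [5]. Our scheme shows that this attack is asymptotically optimal for every $1/2<\rho<1$, in list size and mutual information as well as in distance.

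Hiding data in a secretly chosen basis is the idea of information locking [10], [11], and the recovery of a function from such an encoding is studied in [12]. Quantum private queries [13], [14] aim to limit the number of records that a querier obtains. The difficulty here is to construct bases that are close enough for every single record to be readable, and yet lock as much as this requirement permits.

Section II describes the model. Section III states and proves the results, and Section IV discusses their limits.

## II. Preliminaries

Let $X^n=(X_1,\ldots,X_n)$ be i.i.d. with a positive pmf $P_X$ on a finite set $\mathcal X$. Let $f$ map $\mathcal X$ onto $\mathcal Z=\{0,\ldots,k-1\}$, $k\ge2$, and let $p$ be the pmf of $f(X_1)$. We call $f$ *balanced* if $p$ is uniform. Logarithms are to base 2.

A *query response* (QR) is a family $\sigma=\{\sigma_{x^n}\}$ of density matrices on a finite-dimensional Hilbert space. The querier knows $P_X$ and $\sigma$, and receives one copy of $\sigma_{X^n}$. A *measurement* is a finite family of matrices $\Lambda_y\succeq0$ summing to $I$. Its outcome $Y$ satisfies $P(Y=y\mid X^n=x^n)=\operatorname{tr}\Lambda_y\sigma_{x^n}$. A QR is *classical* if all its matrices are diagonal in one basis.

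For $0\le b\le1$, define the stochastic matrix
$$V_b(i'|i)=b\,\mathbb 1(i'=i)+(1-b)\,p(i'),\qquad i,i'\in\mathcal Z .$$
It keeps its input with probability $b$ and otherwise resamples it. Note that $V_bV_{b'}=V_{bb'}$ and that $p(i)V_b(i'|i)$ is symmetric in $i,i'$.

**Definition 1.** A QR is a *$\rho$-QR* if for each $j\le n$ there is a measurement with outcome $F_j\in\mathcal Z$ such that
$$P\big(F_j=f(x_j)\mid X^n=x^n\big)\ge\rho,\qquad x^n\in\mathcal X^n .$$
It is a *$V_\beta$-QR* if, instead, the conditional pmf of $F_j$ is $V_\beta(\cdot|f(x_j))$ for every $x^n$.

For balanced $f$, a $V_\beta$-QR is a $\rho$-QR with $\rho=\beta+(1-\beta)/k$.

**Definition 2.** The *list privacy* of a QR is
$$\pi^{(l)}(\sigma)=\min P(X^n\notin L),$$
where the minimum is over measurements whose outcome $L$ is a subset of $\mathcal X^n$ with at most $l$ elements. The *list privacy exponent* $\mathsf E_{\rm q}(\rho)$ is the supremum of those $R$ for which some sequence of $\rho$-QRs has $\pi^{(2^{nR})}\to1$ as $n\to\infty$. Restricting to classical QRs defines $\mathsf E_{\rm c}(\rho)$. Using $V_\beta$-QRs defines $\mathsf E_{\rm q}(V_\beta)$ and $\mathsf E_{\rm c}(V_\beta)$.

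The *accessible information* $I_{\rm acc}(\sigma)$ is the supremum of $I(X^n;Y)$ over all measurements.

*Remark*: For $n=1$, the user can perform the recovery measurement itself and send the outcome. Quantum responses then gain nothing, and the model is that of [1].

## III. The List Privacy Exponent

The following picture guides the main result. The user has $s$ commuting reflections, each of which coherently adds a small amount $\delta$ of noise to every record, and applies a secret random subset of them. The $2^s$ resulting bases are the vertices of a cube. A querier who wants the whole database can do no better than measure at a vertex. That vertex differs from the user's in about $s/2$ directions, so the querier sees noise $s\delta/2$.

For any one record, however, there is also a basis at the centre of the cube. It halves each rotation angle and so quarters each error probability, giving noise $s\delta/4$. Doubling the noise squares the correlation.

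Define
$$H_b=\sum_{i\in\mathcal Z}p(i)\,H\big(V_b(\cdot|i)\big),\qquad \Psi(b)=H\big(X_1\mid f(X_1)\big)+H_b .$$
The function $\Psi$ is continuous and strictly concave on $[0,1]$ with its maximum at $0$, so it is strictly decreasing.

**Theorem 1.** *Let $0<\beta<1$.*

*(i) If $f$ is balanced and $\rho=\beta+(1-\beta)/k$, then*
$$\mathsf E_{\rm c}(\rho)=\Psi(\beta),\qquad \mathsf E_{\rm q}(\rho)=\Psi(\beta^2)=\mathsf E_{\rm c}\Big(\rho^2+\frac{(1-\rho)^2}{k-1}\Big).$$

*(ii) For every $P_X$ and $f$,*
$$\mathsf E_{\rm c}(V_\beta)=\Psi(\beta),\qquad \mathsf E_{\rm q}(V_\beta)=\Psi(\beta^2).$$

*(iii) With the infimum over the $\rho$-QRs of (i), or over the $V_\beta$-QRs of (ii),*
$$\lim_{n\to\infty}\frac1n\inf_\sigma I_{\rm acc}(\sigma)=H(X_1)-\Psi(\beta^2).$$
*In both settings, every list rate below $\Psi(\beta^2)$ is achieved with $O(n)$ qubits and with list privacy tending to one exponentially fast.*

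*Remarks*:

(i) For uniform bits with $f$ the identity, the two exponents are $h(1-\rho)$ and $h(2\rho(1-\rho))$. By part (iii) and Fano's inequality, the constant $2\rho(1-\rho)$ in the distance bound of [5] cannot be lowered for any $1/2<\rho<1$.

(ii) A single guess does not reveal the advantage. For uniform bits, the conditional von Neumann entropy of $X^n$ given any $\rho$-QR is at most $nh(\rho)$ [4]. Min-entropy is no larger, so one guess succeeds with probability at least $2^{-nh(\rho)}$ [15]. Flipping a random set of $\lfloor(1-\rho)n\rfloor$ bits attains this exponent classically.

(iii) Part (i) is unchanged if every set $J$ of at most $t_n=o(n)$ records must be readable by one measurement, each record with probability at least $\rho$. Indeed, the scheme below encodes blocks of a fixed length $m$ separately. Apply it with a slightly larger $\rho$, after a disclosed random permutation of the records. A member of $J$ then shares its block with another with probability at most $mt_n/(n-1)\to0$.

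*Example*: Take uniform bits and $\rho=\cos^2(\pi/8)$. The classical exponent is about $0.601$. The usual code for two bits in one qubit [3], used blockwise, attains at most $0.75$, since its pretty good measurement leaves the posterior $(\frac12,\frac14,\frac14,0)$. The optimum is $h(1/4)\approx0.811$. At $\rho=3/4$, the least information disclosed per record falls from about $0.189$ to about $0.046$ bits.

Achievability rests on the following one-shot construction. Here $*$ denotes convolution, and distance between pmfs is total variation distance.

**Theorem 2.** *Let $1\le K\le s$ be integers, $\epsilon>0$ and $N=\lceil(32s/\epsilon)^2\rceil$. Let $q$ be a pmf on a finite abelian group $G$ with $q(-z)=q(z)$. There are finite-dimensional density matrices $\omega_u$, $u\in G$, with the following properties.*

*(i) Let $\varphi$ be any homomorphism on $G$ with $\alpha=\sqrt{q(\ker\varphi)}>0$. Define a pmf on its image by*
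$$\nu(0)=\frac{1+\alpha}2,\qquad \nu(c)=\frac{q(\varphi^{-1}(c))}{2+2\alpha},\quad c\ne0 .$$
*There is a measurement whose outcome on $\omega_u$ is $\varphi(u)+\xi$, where the pmf of $\xi$ does not depend on $u$ and is within $\epsilon$ of $\nu^{*s}$.*

*(ii) For every $L\subseteq G$, we have $\sum_{u\in L}\omega_u\preceq\lambda(L)\sum_{u\in G}\omega_u$, where*
$$\lambda(L)=\Big(\sqrt{P\big(\mathrm{Bin}(s,\tfrac12)<K\big)}+\sqrt{(sN)^K\max_{u\in G}q^{*K}(L-u)}\Big)^2+\epsilon .$$

It is essential that $N$ does not depend on $G$.

The next lemma collects two auxiliary facts and is proved in the Appendix. Part (i) is the Cauchy–Schwarz argument behind the bounds of [6], [8].

**Lemma 3.** *(i) Every QR admits a measurement whose outcome $\hat X^n$ has the same pmf as $X^n$ and satisfies the following. For every real function $g$, we have $\mathbb E[g(X^n)g(\hat X^n)]\ge0$, and for every measurement with a real outcome $Y$,*
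$$\big(\mathbb E[g(X^n)Y]\big)^2\le\mathbb E\big[g(X^n)g(\hat X^n)\big]\;\mathbb E[Y^2].$$

*(ii) Let $0<b<1$ and $R_0<H_b$. Let $\mathcal T_m\subseteq\mathcal Z^m$ consist of the sequences whose type is within $m^{-1/3}$ of $p$ in every entry. As $m\to\infty$, we have $p^m(\mathcal T_m)\to1$, and $V_b^m(L|\mathbf i)\to0$ uniformly over $\mathbf i\in\mathcal Z^m$ and over $L\subseteq\mathcal T_m$ with $|L|\le2^{mR_0}$. Here $V_b^m$ denotes $m$ independent uses of $V_b$.*

### Proof of Theorem 1

*Converse.* Fix $j$, take $\hat X^n$ from Lemma 3(i), and put
$$g_i(x^n)=\mathbb 1(f(x_j)=i)-p(i),\qquad Y_i=\mathbb 1(F_j=i)-p(i),$$
$$\Delta_i=\mathbb E\big[g_i(X^n)g_i(\hat X^n)\big]=P\big(f(X_j)=f(\hat X_j)=i\big)-p(i)^2 .$$
For a $V_\beta$-QR, $\mathbb E[g_iY_i]=\beta p(i)(1-p(i))$ and $\mathbb E[Y_i^2]=p(i)(1-p(i))$. The lemma gives
$$\Delta_i\ge\beta^2p(i)(1-p(i)),\qquad i\in\mathcal Z. \tag{1}$$
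For a $\rho$-QR with balanced $f$, we have $\sum_i\mathbb E[g_iY_i]\ge\rho-1/k=\beta(1-1/k)$ and $\sum_iY_i^2=1-1/k$. The lemma and Cauchy–Schwarz give $\sum_i\Delta_i\ge\beta^2(1-1/k)$, which is (1) summed over $i$.

Let $b=\beta^2$. Then
$$-\log V_b(i'|i)=-\log\big((1-b)p(i')\big)-w_i\,\mathbb 1(i'=i),\qquad w_i=\log\Big(1+\frac b{(1-b)p(i)}\Big).$$
The weights $w_i$ are positive, and they are equal when $f$ is balanced. Equality holds in (1) for the joint pmf $p(i)V_b(i'|i)$. In both settings, therefore,
$$\mathbb E\big[-\log V_b\big(f(X_j)\,|\,f(\hat X_j)\big)\big]\le H_b .$$
Define the stochastic matrix $W(x|\hat x)=V_b(f(x)|f(\hat x))\,P_X(x)/p(f(x))$. Summing over $j$,
$$\mathbb E\big[-\log W^n(X^n|\hat X^n)\big]\le n\Psi(\beta^2). \tag{2}$$
The list $\{x^n:W^n(x^n|\hat X^n)\ge2^{-nR}\}$ has at most $2^{nR}$ elements. By Markov's inequality,
$$\pi^{(2^{nR})}(\sigma)\le\Psi(\beta^2)/R , \tag{3}$$
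so the quantum exponents are at most $\Psi(\beta^2)$. Also, (2) gives $H(X^n|\hat X^n)\le n\Psi(\beta^2)$, which is the lower bound in (iii).

From a classical QR, the querier can generate all of $F_1,\ldots,F_n$. The same argument, with $F_j$ in place of $f(\hat X_j)$ and $b=\beta$, bounds the classical exponents by $\Psi(\beta)$.

*Classical achievability.* Pass each $f(X_j)$ independently through $V_\beta$ and send the outputs $F_j$. Then $H(X_j|F_j)=\Psi(\beta)$. By the law of large numbers, a list of any smaller rate contains $X^n$ with vanishing probability.

*Quantum achievability.* Fix $0<R<\Psi(\beta^2)$. We construct $V_\beta$-QRs on $O(n)$ qubits such that, for some $c>0$, all large $n$ and every measurement,
$$P\big(P_{X^n|Y}(X^n|Y)>2^{-nR}\big)\le2^{-cn}. \tag{4}$$
A list of rate $R'<R$ then succeeds with probability at most $2^{-cn}+2^{-n(R-R')}$, and $H(X^n|Y)\ge nR(1-2^{-cn})$. Thus (4) implies all remaining claims.

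Choose $\beta'\in(\beta,1)$, $0<R_0<H_{\beta'^2}$ and $0<\zeta<1/4$ with
$$(1-4\zeta)R_0+H\big(X_1|f(X_1)\big)-\zeta>R. \tag{5}$$

*Step 1: One block.* We find $m$ with $p^m(\mathcal T_m)\ge1-\zeta$, and density matrices $\theta_{\mathbf i}$, $\mathbf i\in\mathcal Z^m$, with two properties:

- (a) For each $j\le m$, some measurement on $\theta_{\mathbf i}$ has outcome pmf $V_\beta(\cdot|i_j)$ for all $\mathbf i$.
- (b) For $L\subseteq\mathcal T_m$ with $|L|\le2^{mR_0}$, we have $\sum_{\mathbf i\in L}p^m(\mathbf i)\theta_{\mathbf i}\preceq\zeta\sum_{\mathbf i\in\mathcal Z^m}p^m(\mathbf i)\theta_{\mathbf i}$.

The matrix $V_{\beta'}^{-1}V_\beta=V_{\beta/\beta'}$ has positive entries. So we can fix $0<\epsilon\le\zeta/20$ such that every stochastic matrix $\tilde V$ within $3\epsilon$ of $V_{\beta'}$ entrywise is invertible, with $\tilde V^{-1}V_\beta$ stochastic.

On $\mathbb Z_M$, let $e_b$ be the mixture of the point mass at $0$, with weight $b$, and the uniform pmf. Then $e_b*e_{b'}=e_{bb'}$. We apply Theorem 2 with
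$$G=\mathbb Z_M^m,\qquad q=e_{1-\delta}^{\otimes m},\qquad \delta=\frac{4\ln(1/\beta')}s,\qquad K=\lceil s/2-s^{2/3}\rceil .$$
For a coordinate map $\varphi$, we have $1-\delta\le\alpha^2\le1$ and $\nu=e_{1-\delta/(2+2\alpha)}$. Hence $\nu^{*s}=e_{b_1}$ and $q^{*K}=e_{b_2}^{\otimes m}$, where
$$b_1=\Big(1-\frac\delta{2+2\alpha}\Big)^s\to\beta',\qquad b_2=(1-\delta)^K\to\beta'^2$$
as $s\to\infty$, uniformly in $M$ and $m$. Choose the parameters in this order.

1. Take $s$ so large that $\delta<1$, $K\ge1$, $|b_1-\beta'|\le\epsilon$, $H_{b_2}>R_0$ and $P(\mathrm{Bin}(s,\frac12)<K)\le\epsilon$. This fixes $N$.
2. By Lemma 3(ii), take $m$ so large that $p^m(\mathcal T_m)\ge1-\zeta$ and $2(sN)^KV_{b_2}^m(L|\mathbf i)\le\epsilon$ for all $\mathbf i$ and all $L$ as in (b).
3. Take $M$ so large that $\mathbb Z_M$ splits into $k$ cells whose relative sizes $\tilde p(i)$ satisfy $|\tilde p(i)-p(i)|\le\epsilon$ and $\frac12\le(\tilde p(i)/p(i))^m\le2$.

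Let $\theta_{\mathbf i}$ be the average of $\omega_u$ over those $u$ whose sequence of cells is $\mathbf i$.

To prove (a), use Theorem 2(i) for the $j$th coordinate and report the cell of the outcome. This realizes a stochastic matrix $\tilde V(\cdot|i_j)$ within $3\epsilon$ of $V_{\beta'}$. Follow it by $\tilde V^{-1}V_\beta$.

To prove (b), let $\tilde L\subseteq G$ be the preimage of $L$. If $u$ has cells $\mathbf i$, then $q^{*K}(\tilde L-u)\le2V_{b_2}^m(L|\mathbf i)$. Hence $\lambda(\tilde L)\le5\epsilon$. Theorem 2(ii) gives (b) with weights $\tilde p^m$ and constant $5\epsilon$. Changing the weights to $p^m$ costs a factor of at most $4$.

*Step 2: Many blocks.* Split $f(X_1),\ldots,f(X_n)$ into blocks $\mathbf I_1,\ldots,\mathbf I_B$ of length $m$, where $B=\lfloor n/m\rfloor$, and a remainder $\mathbf I_0$. Send $\theta_{\mathbf I_1}\otimes\cdots\otimes\theta_{\mathbf I_B}$ and disclose $\mathbf I_0$. By (a), this is a $V_\beta$-QR on $O(n)$ qubits.

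We handle joint measurements by successive conditioning, as in [16]. Given $Y=y$ and $\mathbf I_0,\ldots,\mathbf I_{t-1}$, the pmf of $\mathbf I_t$ is proportional to $p^m(\mathbf i)\operatorname{tr}\Lambda'\theta_{\mathbf i}$. Here $\Lambda'\succeq0$ is the partial trace of $\Lambda_y$ against the known states of the earlier blocks and the average states of the later ones.

Call block $t$ *exposed* if $\mathbf I_t\in\mathcal T_m$ and its conditional probability exceeds $2^{-mR_0}$. At most $2^{mR_0}$ values qualify. By (b), block $t$ is exposed with conditional probability at most $\zeta$.

By the Azuma–Hoeffding inequality, the following hold outside an event whose probability is exponentially small, uniformly over measurements:

- at most $2\zeta B$ blocks are exposed;
- at most $2\zeta B$ blocks lie outside $\mathcal T_m$;
- $\prod_jP_X(X_j)/p(f(X_j))\le2^{-n(H(X_1|f(X_1))-\zeta)}$.

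The response depends on $X^n$ only through the function values. The chain rule therefore gives, outside that event,
$$P_{X^n|Y}(X^n|Y)\le2^{-(1-4\zeta)BmR_0}\;2^{-n(H(X_1|f(X_1))-\zeta)} .$$
With (5), this proves (4). ∎

### Proof of Theorem 2

There are four steps.

1. We define $s$ commuting reflections on an infinite-dimensional space.
2. We prove the list bound there.
3. We transfer it to finite dimensions, which gives (ii).
4. We construct the recovery measurement, which gives (i).

*Step 1.* Let $\mathcal F$ be the full Fock space over $G$. It has an orthonormal basis consisting of all finite words in the alphabet $G$, including the empty word $\Omega$. Let $a_z$ prefix the letter $z$, so that $a_z^*a_{z'}=\mathbb 1(z=z')I$. Put $c_z=a_z+a_{-z}^*$, so that $c_z^*=c_{-z}$. As in Tsirelson's construction [17], let $\gamma_1,\ldots,\gamma_N$ be anticommuting Hermitian unitaries on $\mathbb C^{2^N}$.

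We work on $\mathbb C^G$ tensored with $s$ ancillas, each a copy of $\mathcal F^{\otimes N}\otimes\mathbb C^{2^N}$. A superscript $(t,i)$ refers to the $i$th Fock factor of ancilla $t$. On $\mathbb C^G$, let $T_z|u\rangle=|u+z\rangle$, and let $\mathbf 1_L$ project onto the span of $\{|u\rangle:u\in L\}$.

For a unit vector $v\in\mathbb R^G$ with $v(-z)=v(z)$, define the self-adjoint operators
$$S_{t,i}(v)=\sum_zv(z)\,T_z\otimes c_z^{(t,i)},\qquad J_t(v)=\frac1{\sqrt N}\sum_{i=1}^NS_{t,i}(v)\,\gamma_i^{(t)},\qquad U_t(v)=\operatorname{sgn}J_t(v),$$
with $\operatorname{sgn}0=1$. When the argument is omitted, it is $v=\sqrt q$.

Each of these operators has the form $\sum_zT_z\otimes O_z$. Since $G$ is abelian, two operators of this form commute whenever their coefficients act on different tensor factors. In particular, $U_1,\ldots,U_s$ are commuting Hermitian unitaries that commute with every $T_z$. Also, the cross terms in $J_t(v)^2$ cancel, so
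$$J_t(v)^2=\frac1N\sum_iS_{t,i}(v)^2. \tag{6}$$
For $A\subseteq\{1,\ldots,s\}$ and $L\subseteq G$, set
$$U_A=\prod_{t\in A}U_t,\qquad \mu_L=2^{-s}\sum_AU_A\mathbf 1_LU_A .$$

We have $S_{t,i}(v)=C_{t,i}(v)+C_{t,i}(v)^*$, where $C_{t,i}(v)=\sum_zv(z)T_z\otimes a_z^{(t,i)}$ is an isometry. This has two consequences.

First, $J_t$ has trivial kernel. If $J_t\psi=0$, then (6) gives $(C+C^*)\psi=0$ for $C=C_{t,1}$. Applying $C^*$ yields $\psi=-C^{*2}\psi$, so $\psi=(-1)^jC^{*2j}\psi$ for all $j$. Since $C^*$ shortens words, the right side tends to $0$.

Second, let $\tau$ be the product of the states $\langle\Omega|\cdot|\Omega\rangle$ on the Fock factors and the normalized traces on the other factors. On vectors whose words are all empty, $S_{t,i}(v)^2-I$ acts as the isometry $C_{t,i}(v)^2$. The images for different $i$ are orthogonal. By (6),
$$\tau\big((J_t(v)^2-I)^2\big)=1/N. \tag{7}$$

*Step 2.* We show that
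$$\|\mu_L\|\le\lambda(L)-\epsilon. \tag{8}$$
The projections $C_{t,i}C_{t,i}^*$ commute. Let $Q_t=\prod_i(I-C_{t,i}C_{t,i}^*)$, so that $Q_tC_{t,i}=0$ and $C_{t,i}^*Q_t=0$. Let $\Theta$ be the spectral projection of $\sum_t(I-Q_t)$ for eigenvalues less than $K$.

Using $C_{t,i}^*C_{t,i}=I$, an odd power of $J_t$ is a linear combination of terms
$$\prod_iC_{t,i}^{\,m_i}\prod_i(C_{t,i}^*)^{m_i'}$$
times products of the $\gamma_i^{(t)}$, with $\sum_i(m_i+m_i')$ odd. Some exponent is positive, so each term vanishes when placed between two copies of $Q_t$.

Hence $Q_t\,g(J_t)\,Q_t=0$ for every odd continuous $g$. Because $J_t$ has trivial kernel, $U_t$ is a strong limit of such operators $g(J_t)$. Thus $Q_tU_tQ_t=0$, and the projections $Q_t$ and $Q_t'=U_tQ_tU_t$ are orthogonal.

Conjugating $\Theta$ by $U_A$ replaces $Q_t$ by $Q_t'$ for $t\in A$. All $2s$ of these projections commute. On a joint eigenspace, at least one of $I-Q_t$ and $I-Q_t'$ equals $1$ for each $t$. For a uniformly random $A$, the selected values are therefore independent, and each equals $1$ with probability at least $1/2$. It follows that
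$$2^{-s}\sum_AU_A\Theta U_A\preceq P\big(\mathrm{Bin}(s,\tfrac12)<K\big)\,I. \tag{9}$$

The union bound for commuting projections gives $I-\Theta\preceq\sum\bar C\bar C^*$. The sum runs over the at most $(sN)^K$ products $\bar C=C_{t_1,i_1}\cdots C_{t_K,i_K}$ with $t_1<\cdots<t_K$.

If $g$ is multiplication by a function on $G$, then $C_{t,i}^*\,g\,C_{t,i}$ is multiplication by $u\mapsto\sum_zq(z)g(u+z)$. So $\bar C^*\mathbf 1_L\bar C$ is multiplication by $q^{*K}(L-u)$, and
$$\|\mathbf 1_L(I-\Theta)\|^2\le\sum\|\mathbf 1_L\bar C\|^2\le(sN)^K\max_uq^{*K}(L-u). \tag{10}$$
For a unit vector $\psi$,
$$\|\mathbf 1_LU_A\psi\|\le\|\Theta U_A\psi\|+\|\mathbf 1_L(I-\Theta)\| .$$
Taking the root mean square over $A$ and using (9) and (10) proves (8).

*Step 3.* We use Voiculescu's theorem [18] in its almost sure form [19, Theorem 5.4.2]. It states that the normalized traces of monomials in finitely many independent normalized GUE matrices converge to the moments of free semicircular variables. The norms of these matrices are almost surely bounded. Those moments are also the vacuum expectations for the operators "creation plus annihilation" of orthonormal vectors on a full Fock space [20, Lecture 7].

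Represent $c_z$ by a $d\times d$ GUE matrix when $z=-z$. For each other pair $\{z,-z\}$, represent $c_{\pm z}$ by $(g\pm\sqrt{-1}\,g')/\sqrt2$, with fresh GUE matrices $g,g'$. Then tensor the matrix representing $c_z$ with translation by $z$ on an extra copy of $\mathbb C^G$. Fixing a realization, we obtain matrices $c_z$ such that:

- $c_z^*=c_{-z}$, and their norms are bounded in $d$;
- the trace of $c_{z_1}\cdots c_{z_j}$ is zero unless $z_1+\cdots+z_j=0$;
- its normalized trace tends to the corresponding vacuum expectation as $d\to\infty$.

The extra tensor factor does not change these limits. Indeed, on $\mathcal F$ the operator $c_z$ adds $z$ to the sum of the letters of a word, so the vacuum expectation also vanishes unless the subscripts sum to zero.

Repeat the definitions of $S_{t,i}(v)$, $J_t(v)$, $U_t(v)$ and $\mu_L$ with a copy of these matrices in place of each Fock factor. The commutation relations of Step 1 persist. Let $\tau_d$ be the normalized trace, and put $\|O\|_2^2=\tau_d(O^*O)$. Since $\tau_d$ and $\tau$ are product functionals, $\tau_d$ converges to $\tau$ on every polynomial in the $\mathbf 1_L$ and $J_t(v)$.

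This convergence extends to products of the $\mathbf 1_L$ and $U_t$. To see this, let $g_\iota(x)=\max\{-1,\min\{1,x/\iota\}\}$ for $\iota>0$. By polynomial approximation, convergence holds with $g_\iota(J_t)$ in place of $U_t$. For matrices, each such replacement changes the normalized trace by at most $\|U_t-g_\iota(J_t)\|_2$, and
$$\limsup_{d\to\infty}\|U_t-g_\iota(J_t)\|_2^2\le\tau\big(\mathbb 1(|J_t|\le\iota)\big).$$
On Fock space $J_t$ has trivial kernel. So as $\iota\to0$, this bound vanishes and $g_\iota(J_t)\to U_t$ strongly, which proves the extension.

By (8), then, $\lim_d\tau_d(\mu_L^j)\le(\lambda(L)-\epsilon)^j$ for every $j$. Hence the fraction of eigenvalues of the matrix $\mu_L$ that exceed $\lambda(L)$ tends to zero.

From now on all operators are matrices. Let $\Pi$ project onto the orthogonal complement of the span of these exceptional eigenspaces, over all $L\subseteq G$. There are finitely many $L$, so $\tau_d(\Pi)\to1$. By construction,
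$$\Pi\mu_L\Pi\preceq\lambda(L)\Pi,\qquad L\subseteq G. \tag{11}$$
Since $T_z\mu_LT_z^*=\mu_{L+z}$ and $\lambda(L+z)=\lambda(L)$, the projection $\Pi$ commutes with every $T_z$. As $\mu_G=I$, the matrices
$$\omega_u=\frac{|G|}{\operatorname{tr}\Pi}\,\Pi\mu_{\{u\}}\Pi$$
have trace one and satisfy $\omega_u=T_u\omega_0T_u^*$. Now (11) is assertion (ii).

*Step 4.* Let $\tilde\omega_u=\mu_{\{u\}}/\operatorname{tr}\mu_{\{u\}}$. This state is obtained by preparing $|u\rangle$ with maximally mixed ancillas and applying $U_A$ for a uniformly random $A$. Since $\operatorname{tr}\Pi\tilde\omega_u=\tau_d(\Pi)$, projecting a purification shows that $\omega_u$ is within trace distance $\sqrt{1-\tau_d(\Pi)}$ of $\tilde\omega_u$. This is at most $\epsilon/2$ for large $d$.

For $O=\sum_zT_z\otimes O_z$, put $\nu_O(z)=\|O_z\|_2^2$. If a unitary $O$ is applied to $|u\rangle$ with maximally mixed ancillas, reading $\mathbb C^G$ gives $u+z$ with probability $\nu_O(z)$. By the triangle inequality,
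$$\big\|\sqrt{\nu_O}-\sqrt{\nu_{O'}}\big\|_{\ell^2}\le\|O-O'\|_2. \tag{12}$$
For pmfs, the left side of (12) bounds the total variation distance.

Suppose that $O$ lies in the unital algebra generated by the $J_t(v)$ for one $t$. Then $O_z$ is a combination of monomials whose subscripts sum to $z$. By the second property in Step 3, $\tau_d(O_z^*O_{z'})=0$ for $z\ne z'$. Therefore, for a product of such operators on distinct ancillas,
$$\nu_{O^{(1)}\cdots O^{(s)}}=\nu_{O^{(1)}}*\cdots*\nu_{O^{(s)}}. \tag{13}$$

Now fix $\varphi$, and define the even unit vectors
$$v=\sqrt q,\qquad v_0=\frac{v\,\mathbb 1_{\ker\varphi}}\alpha,\qquad v_1=\frac{v+v_0}{\sqrt{2+2\alpha}} .$$
The image of the pmf $v_1^2$ under $\varphi$ is $\nu$. Put $D_t=U_t(v_1)$. The recovery measurement applies $D_1\cdots D_s$, reads $\mathbb C^G$, and outputs $\varphi$ of the result.

Let $\eta=2/\sqrt N$. Since $|\operatorname{sgn}x-x|\le|1-x^2|$, equation (7) shows that for large $d$,
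$$\|U_t(v')-J_t(v')\|_2\le\eta,\qquad v'\in\{v,v_0,v_1\}. \tag{14}$$
These vectors depend only on $\ker\varphi$, so one $d$ serves all $\varphi$. Also, $\nu_{J_t(v_1)}\to v_1^2$ as $d\to\infty$. By (12) and (14), the pmf $\nu_{D_t}$ is within $2\eta$ of $v_1^2$ for large $d$.

Next, let $D_t'=(U_t+U_t(v_0))/\sqrt{2+2\alpha}$. Because $J_t(\cdot)$ is linear, (14) gives $\|D_t-D_t'\|_2\le3\eta$. Both $U_t$ and $U_t(v_0)$ square to $I$, so $D_t'U_t=U_t(v_0)D_t'$. Hence
$$\|D_tU_t-U_t(v_0)D_t\|_2\le6\eta .$$
The unitary $U_t(v_0)$ commutes with the projection onto each coset of $\ker\varphi$, because $J_t(v_0)$ does. So $\nu_{U_t(v_0)D_t}$ and $\nu_{D_t}$ have the same image under $\varphi$. Consequently, the images of both $\nu_{D_t}$ and $\nu_{D_tU_t}$ are within $8\eta$ of $\nu$.

For every $A$, the total unitary $D_1\cdots D_sU_A$ is a product of factors $D_t$ or $D_tU_t$. By (13), the noise pmf on $\tilde\omega_u$ is within $8s\eta\le\epsilon/2$ of $\nu^{*s}$. On $\omega_u$ it is therefore within $\epsilon$. It does not depend on $u$, because $\omega_u=T_u\omega_0T_u^*$ and each $D_t$ commutes with $T_u$. This proves (i). ∎

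*Remark*: Theorem 2 is also sharp when the querier may choose any parity of $n$ uniform bits. Take $q$ uniform on $\mathbb Z_2^n$, $K=1$ and $\beta=2^{-s/2}$. Every parity is then recovered with probability at least $(1+\beta)/2-\epsilon$. Yet a list of size $o(2^n)$ succeeds with probability at most $\beta^2+\epsilon+o(1)$.

Conversely, suppose that every parity is recoverable with probability $(1+\beta)/2$. Lemma 3(i) gives $\mathbb E(-1)^{a\cdot(X^n+\hat X^n)}\ge\beta^2$ for all $a$. Averaging over $a$ gives $P(\hat X^n=X^n)\ge\beta^2$, the success probability of the quantum Goldreich–Levin theorem [21]. At these values of $\beta$, an enormous list is thus asymptotically worth no more than one guess.

## IV. Discussion

Theorem 1 gives the exact quantum gain in the list privacy exponent under $\rho$-recoverability for balanced functions, and under $V_\beta$-recoverability for all functions. It does not determine $\mathsf E_{\rm q}(\rho)$ for unbalanced $f$. The best recovery channel may then change the pmf of the function value, whereas $V_\beta$ preserves it. Is the pretty good measurement still the optimal attack on the best response? Also, above the exponent, (3) keeps list privacy away from one but does not give its limit.

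The guarantee concerns a querier who forms a list from the response alone, under the stated pmf. Like other bounds on accessible information, it need not survive side information that arrives before the measurement [22]. The block length and ancilla dimension do not depend on $n$, but they come from limiting arguments and may be very large. Can the exponent be approached with small explicit blocks?

Finally, the gain persists when $o(n)$ records must be readable together, and it disappears when all $n$ must be. The tradeoff for a fixed fraction of the records is left open.

## Appendix: Proof of Lemma 3

(i) Write $x$ for $x^n$ and $P$ for its pmf. Restrict to the support of $\bar\sigma=\sum_xP(x)\sigma_x$, and use the pretty good measurement $\{P(x)\bar\sigma^{-1/2}\sigma_x\bar\sigma^{-1/2}\}$. Its outcome has pmf $P$.

Put $A=\sum_xP(x)g(x)\sigma_x$ and $O=\sum_yy\Lambda_y$. Then $\mathbb E[g(X^n)Y]=\operatorname{tr}AO$, and by Cauchy–Schwarz,
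$$(\operatorname{tr}AO)^2\le\operatorname{tr}\big[(\bar\sigma^{-1/4}A\bar\sigma^{-1/4})^2\big]\;\operatorname{tr}\big[(\bar\sigma^{1/4}O\bar\sigma^{1/4})^2\big].$$
The first factor equals $\mathbb E[g(X^n)g(\hat X^n)]$. By Cauchy–Schwarz again, the second is at most $\operatorname{tr}\bar\sigma O^2$. This in turn is at most $\mathbb E[Y^2]$, because
$$\sum_yy^2\Lambda_y-O^2=\sum_y(yI-O)\Lambda_y(yI-O)\succeq0 .$$

(ii) The first claim follows from Chebyshev's inequality. For the second, let $\mathbf i$ have type $p'$ and draw $\mathbf I'$ from $V_b^m(\cdot|\mathbf i)$. By Chebyshev's inequality, the following hold outside an event of probability $O(m^{-1/3})$, uniformly in $\mathbf i$:

- the type of $\mathbf I'$ is within $m^{-1/3}$ of $bp'+(1-b)p$ in every entry;
- $-\frac1m\log V_b^m(\mathbf I'|\mathbf i)$ is within $m^{-1/3}$ of $\sum_ip'(i)H(V_b(\cdot|i))$.

If such an output lies in $\mathcal T_m$, then $p'$ is within $2m^{-1/3}/b$ of $p$. The probability of that output is then at most $2^{-m(H_b-o(1))}$. Thus
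$$V_b^m(L|\mathbf i)\le O(m^{-1/3})+2^{-m(H_b-R_0-o(1))}\to0 .$$
∎
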